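\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Or}{\Omega_{\mathrm{r}}}
\newcommand{\Onr}{\Omega_{\mathrm{nr}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prod}{Prod}

\begin{document}

\title{The Violation Norm Governs the Comparison Complexity of the Merit Function Approach at Regular Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evolution strategy that handles relaxable constraints by a merit function sees the problem through comparisons of the merit function and of the constraint violation. We ask how many such comparisons the best method needs per bit of accuracy, in the limit of high accuracy. The problems have $n$ variables and a well-posed global minimizer near which the data are $C^3$. At this point $r$ relaxable inequalities are active, $1\le r<n$, no unrelaxable constraint is active, and linear independence, strict complementarity and second order sufficiency hold.

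The answer depends on the norm that measures the violation. Up to a factor $O(\log n)$, it is $r(n-r)$ for the $\ell_\infty$-norm, but only $n$ for every $\ell_q$-norm with $1<q<\infty$. For the customary $\ell_1$-norm it is $O(n\,r^{0.93}\log n)$, by fast matrix multiplication, and it is at least a constant times the border complexity of Hurwitz's sum-of-squares problem. The lower bounds hold for randomized methods. The upper bounds come from deterministic, globally convergent methods that need no convexity. These methods are theoretical constructions, and their guarantee starts at an accuracy that depends on the problem.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\begin{split}
\min\quad & f(x)\\
\mbox{s.t.}\quad & x\in\Omega=\Or\cap\Onr,
\end{split}
\end{equation}
where $\Or=\{x\in\real^n: c_i(x)\le 0,\ i=1,\dots,m\}$. The constraints defining $\Or$ are relaxable, so that a method may evaluate points that violate them. Nothing can be evaluated outside the unrelaxable set $\Onr$.

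Diouane~\cite{D} proposed a class of evolution strategies (ES's) for~\eqref{prob}, building on~\cite{DGV} and on the direct search method of Gratton and Vicente~\cite{GV}. The relaxable constraints are aggregated into one violation function $g$. Offspring are ranked by the merit function $f+\bar\delta g$, or by $g$ during a restoration phase. The $\ell_1$ violation is the default there, and the squared $\ell_2$ violation is offered as an alternative. The analysis concerns stationarity of limit points. It gives no rate and makes no distinction between the choices of $g$. It thus leaves open how fast a method driven by these rankings can converge, and whether ranking infeasible points is any better than rejecting them.

Without constraints, linear convergence of ES's is known on large classes of functions~\cite{AAGM,Gis}. A counting argument shows that any method needs at least $n$ comparisons per bit of accuracy~\cite{TG}. With constraints, rigorous analyses of ES's have mostly treated linear constraints, handled by resampling~\cite{CAH} or by an augmented Lagrangian~\cite{AAH}. An augmented Lagrangian uses the value of each constraint to update its multipliers, and a fixed merit function hides these values.

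In derivative-free convex optimization, about $n^2$ function values~\cite{Pro} or membership queries~\cite{LSV} suffice, up to logarithmic factors. Nearly quadratic lower bounds were recently obtained by Kerger~\cite{Ker} for deterministic methods with function values, and by Vempala~\cite{Vem} for randomized methods with membership queries. Kerger's hard functions are maxima of linear forms, much like an exact merit function near a solution. One might therefore expect that $r$ active constraints always cost about $r(n-r)$ comparisons per bit. This is also the number of parameters of the tangent space of the active constraints, which a method that adapts a covariance matrix has to learn.

We show that this expectation is correct for the $\ell_\infty$ violation and false for every other $\ell_q$ violation. For smooth problems with a regular global minimizer in the interior of $\Onr$ (Definition~\ref{def:class}), the optimal asymptotic number of comparisons per bit satisfies the following bounds.
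\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Violation norm & Lower bound & Upper bound\\
\hline
$\ell_\infty$ & $r(n-r)/2$ & $O(r(n-r)\log n)$\\
$\ell_q$, $1<q<\infty$ & $n$ & $O(n\log n)$\\
$\ell_1$ & $\max\{n,\ \underline\sigma(r,n-r)/8\}$ & $O(n\,r^{0.93}\log n)$\\
\hline
\end{tabular}
\end{center}
Here $\underline\sigma$ is the border version of the number of squares in Hurwitz's composition problem. With the Euclidean violation, unknown nonlinear constraints thus cost at most a factor $O(\log n)$ above the unconstrained counting bound. With the $\ell_\infty$ violation, relaxing the constraints saves at most a factor $O(\log n)$ over rejecting infeasible points.

The reason is the following. Let $J$ be the Jacobian of the active constraints. To check optimality one needs the single vector $J^\top\lambda$, where $\lambda$ is the multiplier. For $1<q<\infty$, this vector is nearly parallel to the gradient of $g$ at a suitable infeasible point. The $\ell_\infty$ violation shows one row of $J$ at a time. The $\ell_1$ violation shows sums of rows. A generic $\lambda$ is not a combination of fewer than $r$ zero--one vectors, so these sums seem to be of no use. Nevertheless, $J^\top\lambda$ can be assembled from $O(nr^{0.93})$ directional derivatives of such sums.

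Several ingredients come from earlier work. Recovering a gradient direction by bisection appears in~\cite{KNT,ZL}. Our linear solver is a form of Kie{\l}basi\'nski's binary cascade iterative refinement~\cite{Kie}, and our globalization is identification by enumeration in the sense of Gold~\cite{Gold}. The $\ell_1$ upper bound combines Hrube\v{s}'s construction of subquadratic sum-of-squares formulas~\cite{Hru} with fast matrix multiplication~\cite{CW}. As in~\cite{Ker}, the minimizers of our hard problems depend on a sum of unknown rows. Splitting a space of matrices into cells along a decision tree is in the spirit of~\cite{RV}. As far as we know, the table is new for merit function comparisons, except for the counting bound $n$.

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:method} describes the method, whose convergence and cost are established in Section~\ref{sec:conv}. Lower bounds are the subject of Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open. The two algebraic arguments specific to the $\ell_1$-norm are in Appendix~\ref{app}.

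\section{A comparison model for the merit function approach}\label{sec:model}

Fix $q\in[1,\infty]$ and $\bar\delta>0$. Write $y_+$ for the componentwise positive part of $y$. For $x\in\Onr$, let
\[
g(x)=\big\|(c_1(x),\dots,c_m(x))_+\big\|_q,\qquad M(x)=f(x)+\bar\delta g(x),
\]
and let $g=M=+\infty$ outside $\Onr$. A norm without subscript is the Euclidean norm, or the Frobenius norm for matrices and tensors. Logarithms are in base two.

\begin{definition}
A \emph{comparison} chooses $x,y\in\real^n$, $t\in\real$ and $\varphi\in\{M,g\}$, and learns whether $\varphi(x)\le\varphi(y)+t$. A \emph{method} knows $n,r,q,\bar\delta$ and learns about the problem only by adaptive comparisons. It may be randomized, in a measurable way. Its computations with real numbers are free.
\end{definition}

These are the operations of the ES's in~\cite{D}, provided that their parameter updates use only rankings and test outcomes. Sorting the offspring uses $t=0$, and sufficient decrease tests use $t\ne0$. Testing $g$ against a threshold is a comparison with a feasible point.

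\begin{definition}\label{def:class}
For $1\le r<n$, the class $\mathcal P(n,r)$ consists of the problems~\eqref{prob} having a global minimizer $x_*$ in the interior of $\Onr$ with the following properties.
\begin{enumerate}
\item[(A1)] Every sequence in $\Omega$ along which $f$ tends to $f(x_*)$ converges to $x_*$.
\item[(A2)] The functions $f$ and $c_i$ are $C^3$ near $x_*$. Exactly $r$ constraints are active at $x_*$, say $c=(c_1,\dots,c_r)$, and $c'(x_*)$ has rank $r$.
\item[(A3)] The multiplier $\lambda$ defined by $\nabla f(x_*)+c'(x_*)^\top\lambda=0$ has positive entries. The matrix $H=\nabla^2(f+\lambda^\top c)(x_*)$ is positive definite on $\ker c'(x_*)$.
\end{enumerate}
\end{definition}

\begin{definition}
The \emph{cost per bit} $\kappa_q(n,r)$ is the infimum of the numbers $\kappa$ for which some method, on input $L\in\mathbb N$, makes at most $\kappa L$ comparisons and returns a point $\hat x_L$ such that
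\[
\limsup_{L\to\infty}\ \mathbb P\big(\|\hat x_L-x_*\|\le2^{-L}\big)>0
\qquad\text{for every problem in }\mathcal P(n,r).
\]
\end{definition}

This weak requirement makes the lower bounds stronger. Our own methods will satisfy a much stronger one.

Let $\underline\sigma(r,d)$ be the least $N$ such that $(\xi_1^2+\dots+\xi_r^2)(y_1^2+\dots+y_d^2)$ is a coefficientwise limit of sums of $N$ squares of complex bilinear forms in $(\xi,y)$. Without the limit, finding $N$ is Hurwitz's problem over $\mathbb C$; see~\cite{HWY,Hru}.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $1\le r<n$ and $\bar\delta>0$:
\begin{enumerate}
\item[(i)] $\frac12r(n-r)\le\kappa_\infty(n,r)\le C\,r(n-r)\log n$;
\item[(ii)] $n\le\kappa_q(n,r)\le C\,n\log n$ for every $1<q<\infty$;
\item[(iii)] $\max\{n,\frac18\underline\sigma(r,n-r)\}\le\kappa_1(n,r)\le C\,n\,r^{0.93}\log n$.
\end{enumerate}
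Each upper bound is attained by a deterministic method that, on every problem in $\mathcal P(n,r)$, satisfies $\|\hat x_L-x_*\|\le2^{-L}$ for all sufficiently large $L$.
\end{theorem}

Our methods take $t=0$ throughout, and their correctness depends on comparisons of $M$ only at feasible points. Hence $\bar\delta$ need not be an exact penalty parameter, and (ii) also holds for the squared $\ell_2$ violation of~\cite{D}. We will also see that both bounds in (i) hold, up to the value of $C$, when a method can test feasibility and compare feasible points but cannot rank infeasible ones.

\section{A comparison-based method for general constraints}\label{sec:method}

The method has three layers. The first turns comparisons into accurate values of an optimality residual. The second finds the zero of this residual, starting from a finite amount of rational data. The third finds suitable data.

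Put $d=n-r$. Constants in $O(\cdot)$ are absolute. Constants in $O_*(\cdot)$, and the meaning of ``large'' and ``near'', may depend on the problem, on $n$ and $q$, and on the choices made in the next paragraph. They never depend on the precision or on the current point.

There is a linear change of variables after which $c'(x_*)=[\,0\ \ I_r\,]$, and hence $\nabla f(x_*)=(0,-\lambda)$. Approximate it by an invertible rational matrix $P$, and work in the resulting coordinates $x=(u,v)\in\real^d\times\real^r$. If the approximation is good enough, then on some box $\mathcal B\subset\Onr$ centered at $x_*=(u_*,v_*)$ the inactive constraints are negative and
\begin{equation}\label{frame}
\big\|c'(x)-[\,0\ \ I_r\,]\big\|_{\infty\to\infty}\le\tfrac16,\qquad
\nu(x):=-\partial_{d+1}f(x)\ge\tfrac12\lambda_1 .
\end{equation}
The implicit function theorem gives a $C^3$ map $\bar x(u)=(u,\bar v(u))$ with $c(\bar x(u))=0$ and $\bar x(u_*)=x_*$. Choose a rational $\rho_0\in(0,1]$ and a rational $v^0$ such that, for all $u$ near $u_*$, one has $\|\bar v(u)-v^0\|_\infty\le\rho_0$ and the cube of radius $3\rho_0$ around $\bar x(u)$ lies in $\mathcal B$. Let $\xi_0=(0,\one)$, where $\one$ is the vector of ones. By~\eqref{frame}, $x_*-t\xi_0$ is interior to $\Omega$ for small $t>0$, so we can also choose a rational point $x^0\in\Omega$.

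For $u$ near $u_*$, let $J(u)=c'(\bar x(u))$, and let $B(u)$ be the invertible matrix formed by its last $r$ columns. Define
\[
p(u)=\frac{\nabla f(\bar x(u))}{\nu(\bar x(u))},\qquad
\beta(u)=\|B(u)\one\|_q,\qquad
\gamma_u(\xi)=\frac{\|(J(u)\xi)_+\|_q}{\beta(u)} .
\]
The entries of $B(u)\one$ are at least $5/6$, so $\beta$ is $C^2$ when $q<\infty$. The routines below need no knowledge of the problem beyond $(P,x^0,v^0,\rho_0)$.

\begin{lemma}\label{lem:measure}
For $u$ near $u_*$ and large $\ell$, one can compute within $2^{-\ell}$:
\begin{enumerate}
\item[(a)] $\bar v(u)$, with $O(r\ell)$ comparisons;
\item[(b)] $p(u)$, with $O(n\ell)$ comparisons;
\item[(c)] $\gamma_u(\xi)$ for any $N$ vectors $\xi$ in a fixed bounded set, with $O((r+N)\ell)$ comparisons.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A point $y$ is feasible exactly when $g(y)\le g(x^0)$. Suppose that $\|\hat v-\bar v(u)\|_\infty\le\rho\le\rho_0$. For each $i$, test the feasibility of $y=(u,\hat v-2\rho(\one-e_i))$. Write $y-\bar x(u)=(0,\Delta)$. Then $\|\Delta\|_\infty\le3\rho$, so~\eqref{frame} gives $\|c(y)-\Delta\|_\infty\le\rho/2$. For $j\ne i$ we have $\Delta_j\le-\rho$, and thus $c_j(y)<0$.

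If $y$ is feasible, then $\bar v_i(u)\ge\hat v_i-\rho/2$. Otherwise $c_i(y)>0$, and $\bar v_i(u)\le\hat v_i+\rho/2$. After the $r$ tests, add $\rho/4$ to $\hat v_i$ in the first case and subtract it in the second. The error bound becomes $3\rho/4$. Starting from $(v^0,\rho_0)$, $O(\ell)$ rounds suffice.

For (b) and (c), put $\tau=2^{-4\ell}$ and use (a) once to find $\hat x$ with $\|\hat x-\bar x(u)\|\le\tau^2$.

(b) Let $y=\hat x-2^{-2\ell}\xi_0$. By~\eqref{frame}, the ball of radius $2^{-3\ell}$ around $y$ is feasible, so $M=f$ on it. For $|t|\le2^\ell$ and $1\le i\le n$, Taylor's formula gives
\[
M(y+\tau e_i)-M(y-\tau te_{d+1})=\tau\nu(y)\big(p_i(u)-t+O_*(2^{-2\ell})\big).
\]
One comparison therefore decides whether $p_i(u)\le t$, and it can err only if $|p_i(u)-t|=O_*(2^{-2\ell})$. During bisection on $[-2^\ell,2^\ell]$, the number $p_i(u)$ stays within $O_*(2^{-2\ell})$ of the current interval. After $O(\ell)$ steps it is known within $O_*(2^{-2\ell})$.

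(c) We have $c(\hat x+\tau\xi)=\tau J(u)\xi+O_*(\tau^2(1+\|\xi\|^2))$ as long as $\hat x+\tau\xi$ is near $x_*$. Hence, for $0\le t\le2^\ell$,
\[
g(\hat x+\tau\xi)-g(\hat x+\tau t\xi_0)=\tau\beta(u)\big(\gamma_u(\xi)-t+O_*(2^{-2\ell})\big).
\]
Bisect on $t$ as in (b).
\end{proof}

The $\ell_1$-norm requires the following identity, which is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:transpose}
For $1\le r\le n$ there are $N=O(nr^{0.93})$ vectors $s_i\in\{0,1\}^r$ and affine maps $\xi_i,w_i:\real^r\to\real^n$ such that
\[
J^\top\mu=\sum_{i=1}^N\big(s_i^\top J\,\xi_i(\mu)\big)\,w_i(\mu)
\qquad\text{for all }J\in\real^{r\times n},\ \mu\in\real^r .
\]
\end{lemma}

We can now construct the residual. Set
\[
W=r(n-r)\ \text{ if }q=\infty,\qquad W=n\ \text{ if }1<q<\infty,\qquad W=nr^{0.93}\ \text{ if }q=1 .
\]
In all cases $n\le2W$.

\begin{lemma}\label{lem:residual}
There are $k\le n$, a point $z_*\in\real^k$ whose first $d$ coordinates are $u_*$, and a $C^2$ map $F$ from a neighborhood of $z_*$ to $\real^k$, such that $F(z_*)=0$ and $F'(z_*)$ is invertible. For $z$ near $z_*$ and large $\ell$, the value $F(z)$ can be computed within $2^{-\ell}$ with $O(W\ell)$ comparisons.
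\end{lemma}

\begin{proof}
\emph{Case $q=\infty$.} Let $z=u$ and $F(u)=\bar x'(u)^\top p(u)$. This is the gradient of $f\circ\bar x=(f+\lambda^\top c)\circ\bar x$ divided by $\nu\circ\bar x$. It vanishes at $u_*$, where its derivative $\bar x'^\top H\bar x'/\nu$ is positive definite. Approximate $\bar v'(u)$ by forward differences with step $2^{-2\ell}$, from $d+1$ values of $\bar v$ computed within $2^{-4\ell}$. Compute $p(u)$ within $2^{-2\ell}$. The error in $F$ is $O_*(2^{-2\ell})$, and the cost is $O(rd\ell)$.

For $q<\infty$, consider the $C^2$ map
\[
G(u,\mu)=p(u)+J(u)^\top\mu/\beta(u).
\]
It vanishes at $(u_*,\mu_*)$, where $\mu_*=\beta(u_*)\lambda/\nu(x_*)$ has positive entries. We check that $G'(u_*,\mu_*)$ is invertible. Multiplying by $\nu\circ\bar x$ and substituting $\tilde\lambda=\nu\mu/\beta$ does not affect this property. It turns $G$ into $\nabla f(\bar x(u))+J(u)^\top\tilde\lambda$, whose derivative is
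\[
(\dot u,\dot\lambda)\mapsto H\bar x'\dot u+J^\top\dot\lambda .
\]
If this vector is zero, take its inner product with $\bar x'\dot u\in\ker J$. Then (A3) gives $\dot u=0$, and (A2) gives $\dot\lambda=0$.

\emph{Case $1<q<\infty$.} Let $\psi_u=\gamma_u^q/q$ and $z=(u,w)$ with $w\in\real^r$. Where $B(u)w$ has positive entries, and with powers taken componentwise, put
\[
F(u,w)=p(u)+\nabla\psi_u\big((0,w)\big)=G\Big(u,\big(B(u)w/\beta(u)\big)^{q-1}\Big).
\]
Let $w_*=\beta(u_*)B(u_*)^{-1}\mu_*^{1/(q-1)}$. The substitution on the right is a $C^2$ diffeomorphism near $z_*=(u_*,w_*)$, so $z_*$ is a regular zero of $F$. The second derivatives of $\psi_u$ are uniformly bounded near $(0,w_*)$. Forward differences with step $2^{-2\ell}$, from $n+1$ values of $\gamma_u$ computed within $2^{-4\ell}$, thus give $\nabla\psi_u$ within $O_*(2^{-2\ell})$. By Lemma~\ref{lem:measure}, the total cost is $O(n\ell)$.

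\emph{Case $q=1$.} Let $F=G$. For $s\in\{0,1\}^r$ put $\zeta_s=(0,2s-\one)$. By~\eqref{frame}, the entries of $J(u)\zeta_s$ are within $1/6$ of those of $2s-\one$. Also $\|J(u)\xi\|_\infty\le7/12$ when $\|\xi\|_\infty\le1/2$. For such $\xi$, no sign changes when $J(u)\xi$ is added to $J(u)\zeta_s$, and so
\[
\gamma_u(\zeta_s+\xi)-\gamma_u(\zeta_s)=s^\top J(u)\xi/\beta(u).
\]
After scaling $\xi$, each number $s_i^\top J(u)\xi_i(\mu)/\beta(u)$ in Lemma~\ref{lem:transpose} is obtained from two values of $\gamma_u$. The vectors $\xi_i(\mu)$ and $w_i(\mu)$ are bounded for $\mu$ near $\mu_*$. Computing $p(u)$ and these $2N$ values within $2^{-2\ell}$ therefore gives $F$ within $O_*(2^{-2\ell})$.
\end{proof}

It remains to solve $F(z)=0$ without losing what has been gained. A full Jacobian at precision $\ell$ would cost $nW\ell$ comparisons. A linearly convergent iteration would call the routine about $\ell$ times, at total cost $W\ell^2$. We instead compute the Jacobian to only about $\ell/n$ bits and refine the Newton step recursively.

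At the current point $z$, for an integer $a$ and a vector $w\neq 0$, let
\[
\Prod(w,a)=4^a\|w\|\Big(\hat F\big(z+4^{-a}w/\|w\|\big)-\hat F(z)\Big),
\]
where $\hat F$ denotes values of $F$ computed within $2^{-4a}$. Let $\Prod(0,a)=0$. A \emph{seed} is any rational tuple $(P,x^0,v^0,\rho_0,z^0,\ell^0)$ with $\ell^0$ a positive integer.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{\bf A comparison-based method for general constraints (Local)}\label{alg:local}
\KwData{a seed and a target $L$. Set $z=z^0$, $\ell=\ell^0$ and $h=\lceil\log n\rceil$.}
\While{$\ell<2L$}{
\textbf{Step 1:} put $a_i=2+2^i\lceil\ell/2^h\rceil$ for $0\le i\le h$. Form the matrix $\hat K$ with columns $\Prod(e_j,2a_0)$, $1\le j\le k$.\;
\textbf{Step 2:} define the routines $S_0(b)=\hat K^{-1}b$ and, for $0\le i<h$,
\[
S_{i+1}(b)=w+S_i\big(b-\Prod(w,3a_i)\big),\quad\text{where }w=S_i(b).
\]
\textbf{Step 3:} compute $b$ within $2^{-2\ell}$ of $F(z)$. Replace $z$ by $z-S_h(b)$ and $\ell$ by $\lceil3\ell/2\rceil$.\;
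}
\textbf{Step 4:} let $u$ be the first $d$ coordinates of $z$. Compute $\bar x(u)$ within $2^{-2L}$ and return it in the original coordinates.\;
\end{algorithm}

Let $\kappa_0=C_0W\log n$, where $C_0$ is the absolute constant of Theorem~\ref{th:local} below. Enumerate the seeds so that each occurs infinitely often. Let $\mathcal A_a(L)$ be the output of Algorithm~\ref{alg:local} with the $a$-th seed and target $L$. A run is stopped, with output $0$, if it is about to exceed $\kappa_0L$ comparisons or to perform an undefined operation. Finally, let $\mathcal G_j=j^{-3}\mathbb Z^n\cap[-j,j]^n$.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{\bf A comparison-based method for general constraints (Main)}\label{alg:main}
\KwData{a target $L$. Return $0$ if one of the choices below is impossible.}
\textbf{Step 1:} take the largest $j\ge1$ with $3|\mathcal G_j|+\kappa_0j^3\le L$.\;
\textbf{Step 2:} find a point $y_j\in\mathcal G_j$ that minimizes $(g,M)$ lexicographically.\;
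\textbf{Step 3:} take the least $a\le j$ such that $\|\mathcal A_a(\ell)-y_j\|\le2^{-\ell}+1/j$ for all $\ell$ with $a\le\ell\le j$.\;
\textbf{Step 4:} return $\hat x_L=\mathcal A_a(L)$.\;
\end{algorithm}

\section{Global convergence}\label{sec:conv}

We first analyze one iteration of Algorithm~\ref{alg:local}, then a whole run, and then the selection of the seed. In the first two statements, $(P,x^0,v^0,\rho_0)$ is chosen as in Section~\ref{sec:method}.

\begin{lemma}\label{lem:newton}
Let $\ell$ be large and $\|z-z_*\|\le2^{-\ell}$. Then Steps 1--3 of Algorithm~\ref{alg:local} use $O(W\ell\log n)$ comparisons and produce a point within $2^{-\lceil3\ell/2\rceil}$ of $z_*$.
\end{lemma}

\begin{proof}
Let $K=F'(z)$, so that $\|K^{-1}\|=O_*(1)$. Since $F$ is $C^2$, for large $a$ we have
\begin{equation}\label{prod}
\|\Prod(w,a)-Kw\|=O_*(4^{-a})\|w\|\le2^{-a}\|w\|,
\end{equation}
at a cost of $O(Wa)$ comparisons. All the $a_i$ are large, because $a_i\ge\ell/(2n)$.

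We show by induction that
\begin{equation}\label{solve}
\|KS_i(b)-b\|\le2^{-a_i}\|b\|\qquad\text{for all }b .
\end{equation}
By~\eqref{prod}, $\|\hat K-K\|=O_*(2^{-2a_0})$. Thus $\hat K$ is invertible with $\|\hat K^{-1}\|=O_*(1)$, and~\eqref{solve} holds for $i=0$.

Assume it for $i$. Let $w=S_i(b)$ and $b'=b-\Prod(w,3a_i)$. Then $\|w\|\le2\|K^{-1}\|\|b\|\le2^{a_i}\|b\|$, so~\eqref{prod} gives
\[
\|b'-(b-Kw)\|\le2^{-2a_i}\|b\|,\qquad\|b'\|\le2\cdot2^{-a_i}\|b\| .
\]
It follows that
\[
\|KS_{i+1}(b)-b\|\le\|KS_i(b')-b'\|+2^{-2a_i}\|b\|\le3\cdot2^{-2a_i}\|b\| .
\]
Since $a_{i+1}=2a_i-2$, this proves~\eqref{solve} for $i+1$.

In Step 3 we have $\|b\|=O_*(2^{-\ell})$ and $a_h\ge\ell$. Hence $S_h(b)=K^{-1}F(z)+O_*(2^{-2\ell})$. The exact Newton iterate $z-K^{-1}F(z)$ is within $O_*(2^{-2\ell})$ of $z_*$, which gives the stated accuracy.

For the cost, we may assume $\ell\ge n$. Then $na_0\le2^ha_0\le\ell+3\cdot2^h\le7\ell$. Step 1 costs $O(nWa_0)=O(W\ell)$, and so does the computation of $b$. For each $i<h$, one call of $S_h$ makes $2^{h-1-i}$ calls of $\Prod(\cdot,3a_i)$. As $a_i\le2^ia_0$, these cost $O(W2^ha_0)=O(W\ell)$ together. There are $h$ values of $i$.
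\end{proof}

\begin{theorem}\label{th:local}
There is an absolute constant $C_0$ with the following property. Every problem in $\mathcal P(n,r)$ has a seed for which Algorithm~\ref{alg:local}, for all large $L$, makes at most $C_0WL\log n$ comparisons and returns a point within $2^{-L}$ of $x_*$.
\end{theorem}

\begin{proof}
Take $\ell^0$ so large that Lemma~\ref{lem:newton} applies to all $\ell\ge\ell^0$, and take a rational $z^0$ within $2^{-\ell^0}$ of $z_*$. By induction, $\|z-z_*\|\le2^{-\ell}$ throughout the run. The values of $\ell$ used in the loop grow geometrically and are less than $2L$, so their sum is $O(L)$. Step 4 costs $O(rL)$ and returns a point within $O_*(2^{-2L})$ of $x_*$.
\end{proof}

The next result gives the three upper bounds of Theorem~\ref{th:main}.

\begin{theorem}\label{th:global}
Algorithm~\ref{alg:main} makes at most $(\kappa_0+1)L$ comparisons. On every problem in $\mathcal P(n,r)$, it satisfies $\|\hat x_L-x_*\|\le2^{-L}$ for all large $L$.
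\end{theorem}

\begin{proof}
Steps 2 and 3 cost at most $3|\mathcal G_j|+\kappa_0j^3\le L$, and Step 4 costs at most $\kappa_0L$. Moreover $j\to\infty$ as $L\to\infty$.

By~\eqref{frame}, for small $t>0$ the set $\Omega$ contains a ball around $x_*-t\xi_0$ of radius proportional to $t$. For large $j$ there is thus a feasible point of $\mathcal G_j$ within $O_*(j^{-3})$ of $x_*$. Hence $y_j$ is feasible and $f(y_j)\le f(x_*)+O_*(j^{-3})$. By (A1), $y_j\to x_*$. The second order sufficient condition (A3) implies that $\|x-x_*\|^2=O_*(f(x)-f(x_*))$ for feasible $x$ near $x_*$; see~\cite[Theorem~12.6 and its proof]{NW}. Therefore
\begin{equation}\label{grid}
\|y_j-x_*\|=O_*(j^{-3/2})\le1/j\qquad\text{for large }j .
\end{equation}

Call an index $a$ \emph{correct} if $\|\mathcal A_a(\ell)-x_*\|\le2^{-\ell}$ for all $\ell\ge a$. Correct indices exist, because the seed of Theorem~\ref{th:local} occurs infinitely often. Let $a_*$ be the least one. By~\eqref{grid}, it passes the test of Step 3 for all large $j$.

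Each $a<a_*$ has a fixed $\ell\ge a$ with $\|\mathcal A_a(\ell)-x_*\|>2^{-\ell}$. By~\eqref{grid} again, it fails the test for all large $j$. So for large $L$ the algorithm returns $\mathcal A_{a_*}(L)$.
\end{proof}

For $q=\infty$, only parts (a) and (b) of Lemma~\ref{lem:measure} were used, and in Step 2 it is enough to find the best feasible grid point. That upper bound therefore needs only feasibility tests and comparisons of feasible points.

\section{Lower bounds}\label{sec:lower}

We use the following averaging argument. Suppose that, for a random problem, every deterministic method with $\kappa L$ comparisons succeeds with probability at most $\varepsilon_L$, where $\sum_L\varepsilon_L<\infty$. The same bound then holds for a randomized method. By Fubini's theorem, its success probabilities are summable in $L$ on almost every problem. Hence $\kappa_q(n,r)\ge\kappa$.

For instance, translate a fixed problem by a uniform vector in $[0,1]^n$. A deterministic method has at most $2^{\kappa L}$ outputs, so it succeeds with probability at most $2^{\kappa L}2^{(1-L)n}$. This gives $\kappa_q(n,r)\ge n$ for every $q$, as in~\cite{TG}.

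For the other bounds, fix $\lambda\in(0,\infty)^r$. Let $A$ be uniform in $[0,1]^{r\times d}$, let $\Onr=\real^n$, and consider
\begin{equation}\label{hard}
f(u,v)=\tfrac12\|u\|^2-\lambda^\top v,\qquad c(u,v)=v-Au .
\end{equation}
Since $f=\frac12\|u-A^\top\lambda\|^2-\lambda^\top c-\frac12\|A^\top\lambda\|^2$, this convex quadratic program belongs to $\mathcal P(n,r)$. Its multiplier is $\lambda$, and its minimizer has $u_*=A^\top\lambda$.

For $q\in\{1,\infty\}$ we have $g=\max_{s\in\mathcal S}s^\top c$, where $\mathcal S=\{0,1\}^r$ if $q=1$ and $\mathcal S=\{0,e_1,\dots,e_r\}$ if $q=\infty$.

\begin{definition}
A matrix in $\real^{r\times d}$ is \emph{admissible} if it equals $s\xi^\top+s'\xi'^\top$ with $s,s'\in\mathcal S$ and $\xi,\xi'\in\real^d$. Let $k_q(\lambda)$ be the least $k$ with the following property: for every $\eta>0$ there are $k$ admissible matrices such that $\|Y^\top\lambda\|\le\eta\|Y\|$ for all $Y$ orthogonal to them.
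\end{definition}

Put $D=rd$. The coordinate matrices are admissible, so $1\le k_q(\lambda)\le D$.

\begin{lemma}\label{lem:cell}
Let $q\in\{1,\infty\}$ and $k=k_q(\lambda)$. There is a constant $C_1=C_1(n,r,q,\lambda)$ such that, for every full-dimensional polytope $Q\subset[0,1]^{r\times d}$ with admissible facet normals, every $\hat u\in\real^d$ and every $\varepsilon>0$,
\[
\vol\{A\in Q:\|A^\top\lambda-\hat u\|\le\varepsilon\}\le C_1\,\varepsilon\,\vol(Q)^{1-1/k}.
\]
\end{lemma}

\begin{proof}
By the minimality of $k$, there is $\eta>0$ such that any $k-1$ or fewer admissible matrices are orthogonal to some unit matrix $Y$ with $\|Y^\top\lambda\|\ge\eta$. Here ``unit'' means $\|Y\|=1$.

Let $w>0$ be the diameter of $\{A^\top\lambda:A\in Q\}$, and let $A_0$ be the centroid of $Q$. Write each facet inequality as $\langle Z,A-A_0\rangle\le1$ with $Z$ admissible. Minkowski's inclusion $Q-A_0\subset-D(Q-A_0)$ gives $|\langle Z,A-A_0\rangle|\le D$ on $Q$.

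We choose facet normals $Z_1,\dots,Z_k$ one at a time. Given $Z_1,\dots,Z_{j-1}$, take $Y$ orthogonal to them as above. The ray $A_0+tY$ leaves $Q$ at some $t\le w/\eta$. Let $Z_j$ be the normal of a facet containing the exit point. Then $\langle Z_j,Y\rangle=1/t\ge\eta/w$, so $Z_j$ is at distance at least $\eta/w$ from the span of $Z_1,\dots,Z_{j-1}$.

The projection of $Q$ on the span of $Z_1,\dots,Z_k$ thus lies in a parallelotope of volume at most $(2Dw/\eta)^k$. The fibers have diameter at most $\sqrt D$. Hence
\begin{equation}\label{volume}
\vol(Q)\le D^{D/2}(2Dw/\eta)^k .
\end{equation}

For some unit vector $e$, the function $A\mapsto e^\top A^\top\lambda$ maps $Q$ onto an interval of length $w$. Its density under the uniform law on $Q$ is at most $D/w$. Indeed, $Q$ contains the two cones joining any level section to a minimizer and to a maximizer of the function. The volume in the statement is therefore at most $2D\varepsilon\vol(Q)/w$. Now bound $1/w$ by~\eqref{volume}.
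\end{proof}

\begin{theorem}\label{th:lower}
For $q\in\{1,\infty\}$ and every $\lambda\in(0,\infty)^r$, one has $\kappa_q(n,r)\ge k_q(\lambda)$.
\end{theorem}

\begin{proof}
Let $k=k_q(\lambda)$. On the problems~\eqref{hard}, a comparison asks whether $\max_{s}\alpha_s(A)\le\max_{s'}\alpha'_{s'}(A)$, for affine functions indexed by $s,s'\in\mathcal S$. Its answer is determined by the signs of the $|\mathcal S|^2$ differences $\alpha_s-\alpha'_{s'}$. The gradient of each difference is admissible.

A deterministic method with at most $T$ comparisons is a binary tree with at most $2^T$ leaves. Fix a leaf. The nonconstant differences along its path define at most $T|\mathcal S|^2$ hyperplanes. They cut the cube into at most $(1+T|\mathcal S|^2)^D$ open cells, and on each cell all the comparisons of the path have constant answers. Keep the cells that lead to this leaf.

Taken over all leaves, the kept cells partition the cube up to a null set. Their number is $N\le2^T(1+T|\mathcal S|^2)^D$, and the output is constant on each. By Lemma~\ref{lem:cell} and H\"older's inequality, the probability that $\|\hat x_L-x_*\|\le2^{-L}$ is at most
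\[
C_12^{-L}\sum_Q\vol(Q)^{1-1/k}\le C_12^{-L}N^{1/k}\le C_12^{T/k-L}(1+T|\mathcal S|^2)^{D/k}.
\]
For $T\le\kappa L$ with $\kappa<k$, this bound is summable in $L$.
\end{proof}

The remaining lower bounds of Theorem~\ref{th:main} now follow from two estimates of $k_q$.

\begin{lemma}\label{lem:k}
One has (a) $k_\infty(\one)\ge rd/2$, and (b) $\max_{\lambda\in(0,\infty)^r}k_1(\lambda)\ge\underline\sigma(r,d)/8$.
\end{lemma}

\begin{proof}
(a) For $q=\infty$, an admissible matrix has at most two nonzero rows. Given fewer than $rd/2$ such matrices, there is thus an index $i$ such that fewer than $d$ of them have a nonzero $i$-th row. Let $y\in\real^d$ be a unit vector orthogonal to these rows. Then $Y=e_iy^\top$ is orthogonal to all the matrices, and $\|Y^\top\one\|=\|Y\|=1$.

Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

In~\eqref{hard} the objective is known and the origin is feasible. An evaluation of the extreme barrier function of $\Omega$ then amounts to one comparison of $g$. So the lower bound in Theorem~\ref{th:main}(i) also applies to methods that treat all the constraints as unrelaxable.

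\section{Conclusion}\label{sec:concl}

The choice of the violation function plays no role in the stationarity theory of~\cite{D}, yet it changes the best possible convergence rate by a polynomial factor. Consider regular problems with $r=\lfloor n/2\rfloor$ active constraints. Asymptotically, a bit of accuracy costs $n^{2+o(1)}$ comparisons with the $\ell_\infty$ violation, and $n^{1+o(1)}$ with the Euclidean one. With the $\ell_1$ violation it costs $O(n^{1.93}\log n)$. In the last two cases, for large $n$, the minimizer is found with fewer comparisons than the number of bits needed to describe the active tangent space to the same accuracy.

Our methods are not Gaussian ES's, and the search for a seed is far too slow for practice. We do not claim that the algorithm of~\cite{D} attains these rates. The factor $\log n$ and the case of active unrelaxable constraints remain open.

We have not determined the exponent for the $\ell_1$-norm, nor shown that it exceeds one. By Theorem~\ref{th:main}(iii), a nearly linear method for this norm would yield approximate sum-of-squares formulas of nearly linear size. The best published bound that we know is $O(n^{1.62})$, obtained for exact formulas in~\cite{Hru}.

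\appendix
\section{Appendix}\label{app}

\subsection{Case of the $\ell_1$-norm: the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:transpose}]
Let $j\ge1$ be the least integer with $64^j\ge r$, and put $b=8^j$. Pad $J$ and $\mu$ with zero rows, and identify $\real^{64^j}$ with the space of $b\times b$ matrices. Split the columns of $J$ into groups of size $d_0=\binom{6j}{2j}$, padding the last group with zeros. Since $d_0\le64^j\le64n$, there are at most $65n/d_0$ groups.

We treat one group. Index its columns $J_S$ by the subsets $S\subset\{1,\dots,6j\}$ of size $2j$. The goal is to recover all the numbers $\langle\mu,J_S\rangle$.

\emph{An anticommutation identity.} This step follows Hrube\v{s}~\cite{Hru}. The matrices
\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad XZ
\]
anticommute pairwise. Hence so do the $6j$ invertible $b\times b$ matrices
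\[
Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(3j-i)},\qquad
Z^{\otimes(i-1)}\otimes XZ\otimes I_2^{\otimes(3j-i)},\qquad1\le i\le3j .
\]
Number them from $1$ to $6j$, and let $E_S$ be the ordered product of those with index in $S$. As $|S|$ and $|T|$ are even, $E_SE_T=(-1)^{|S\cap T|}E_TE_S$. Thus $E_S^{-1}E_T+E_TE_S^{-1}$ is zero when $|S\cap T|$ is odd, and is twice the identity when $S=T$.

The polynomial $\pi(t)=\prod_{i=0}^{j-1}(t-2i)/(2j-2i)$ equals $1$ at $2j$ and vanishes at $0,2,\dots,2j-2$. Therefore
\[
2J_S=\sum_T\pi(|S\cap T|)\,\big(E_S^{-1}E_T+E_TE_S^{-1}\big)J_T .
\]
Write $\pi(t)=\sum_{i\le j}\alpha_i\binom ti$. Then $\pi(|S\cap T|)$ is the sum of $\alpha_{|I|}$ over the sets $I\subset S\cap T$ with $|I|\le j$. This gives
\begin{equation}\label{anti}
2\langle\mu,J_S\rangle=\sum_{I\subset S,\ |I|\le j}\alpha_{|I|}\sum_{T\supset I}
\Big(\langle E_S^{-\top}\mu,E_TJ_T\rangle+\langle E_T^\top\mu,E_S^{-1}J_T\rangle\Big).
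\end{equation}

\emph{Fast matrix multiplication.} The exponent of matrix multiplication over $\mathbb Q$ is less than $2.376$~\cite{CW}. So for some fixed $b_0\ge2$ there is a rational bilinear algorithm for $b_0\times b_0$ matrices with at most $b_0^{2.376}$ multiplications. Scale it so that the linear forms applied to the right factor have integer coefficients. Its $\lceil\log_{b_0}b\rceil$-th tensor power gives an identity
\[
EY=\sum_{h=1}^R\phi_h(E)\,\langle U_h,Y\rangle\,V_h\qquad\text{for all }E,Y\in\real^{b\times b}.
\]
Here the $\phi_h$ are linear forms, the $U_h$ are integer matrices with entries of size $2^{O(j)}$, and $R=O(b^{2.376})=O(140^j)$.

Apply this identity to $E_TJ_T$ and to $E_S^{-1}J_T$. The inner sum in~\eqref{anti} becomes
\[
\sum_{h=1}^R\Big(\langle E_S^{-\top}\mu,V_h\rangle\,m_{I,h}+\phi_h(E_S^{-1})\,m'_{I,h}\Big),
\]
where
\[
m_{I,h}=\Big\langle U_h,\sum_{T\supset I}\phi_h(E_T)\,J_T\Big\rangle,\qquad
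m'_{I,h}=\Big\langle U_h,\sum_{T\supset I}\langle E_T^\top\mu,V_h\rangle\,J_T\Big\rangle .
\]
The numbers $m_{I,h}$ and $m'_{I,h}$ do not depend on $S$, so they serve the whole group. With $U_h$ read as a vector, each has the form $U_h^\top J\xi$ with $\xi$ affine in $\mu$. Each enters~\eqref{anti} with a coefficient affine in $\mu$. By binary expansion of its positive and negative parts, $U_h$ is a linear combination of $O(j)$ zero--one vectors. Deleting the padded coordinates, we obtain an identity of the required form.

\emph{Counting the terms.} The number of sets $I$ is
\[
\sum_{i\le j}\binom{6j}{i}\le5^j(1+1/5)^{6j}\le15^j .
\]
Also $d_0(1/3)^{2j}(2/3)^{4j}$ is the largest of $6j+1$ binomial probabilities, so $d_0\ge45^j/(6j+1)$. Altogether,
\[
N=O\big((n/d_0)\,j\,15^j\,140^j\big)=O\big(n\,j^2\,(140/3)^j\big)=O(n\,r^{0.93}),
\]
because $140/3<47<64^{0.93}$ and $64^j\le64r$.
\end{proof}

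A recent preprint~\cite{OAI} bounds the exponent of matrix multiplication over $\mathbb C$ by $9/4$. The exponent depends only on the characteristic of the field, so that bound would replace $140$ by $108$, and $0.93$ by $0.87$. Theorem~\ref{th:main} does not rely on it.

\subsection{Case of the $\ell_1$-norm: the lower bound}\label{app:lower}

We use the existence of Whitney stratifications~\cite[Section~9.7]{BCR}. A semialgebraic set has a finite partition into smooth semialgebraic manifolds, called strata, with the following properties.
\begin{itemize}
\item A prescribed semialgebraic subset is a union of strata.
\item A stratum that meets the closure of another lies in that closure and has smaller dimension. In particular, strata of top dimension are relatively open.
\item If points of a stratum $\Sigma'$ converge to a point $y$ of a stratum $\Sigma$, and their tangent spaces to $\Sigma'$ converge to $E$, then $E$ contains the tangent space of $\Sigma$ at $y$.
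\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:k}(b)]
Let $k=\max_\lambda k_1(\lambda)$. For $\mathbf s=(s_1,\dots,s_{2k})$ with $s_j\in\{0,1\}^r$, define the polynomial map
\[
\Theta_{\mathbf s}(x,w)=\sum_{j=1}^{2k}s_j\otimes x_j\otimes w_j,\qquad x_j,w_j\in\real^d .
\]
Let $X_{\mathbf s}$ be the closure of its image. This is a semialgebraic set.

Fix $\lambda\in(0,\infty)^r$ and $\eta>0$, and take admissible $Z_1,\dots,Z_k$ as in the definition of $k_1(\lambda)$, adding zero matrices if necessary. Since $\langle\lambda e_a^\top,Y\rangle=e_a^\top Y^\top\lambda$, each $\lambda e_a^\top$ is within $\eta$ of their span. So the tensor $\lambda\otimes I_d=\sum_a\lambda\otimes e_a\otimes e_a$ is within $\eta\sqrt d$ of a tensor $\sum_jZ_j\otimes w_j$, which lies in the image of some $\Theta_{\mathbf s}$.

There are finitely many $\mathbf s$, so $\lambda\otimes I_d$ belongs to some $X_{\mathbf s}$. The open orthant is thus covered by the finitely many closed sets $\{\lambda:\lambda\otimes I_d\in X_{\mathbf s}\}$, and one of them has interior points. Fix this $\mathbf s$ and drop the index.

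Let $\Lambda=\{\xi\otimes I_d:\xi\in\real^r\}$. Stratify $X$ so that $X\cap\Lambda$ is a union of strata. Some stratum $\Sigma\subset\Lambda$ has dimension $r$, so its tangent space at a point $y_0\in\Sigma$ is $\Lambda$.

Let $\rho$ be the maximal rank of $\Theta'$, which equals $\dim X$. Call a parameter $z=(x,w)$ good if $\Theta'(z)$ has rank $\rho$ and $\Theta(z)$ lies in a stratum of dimension $\rho$. Good parameters are dense. Indeed, the rank is $\rho$ on a dense open set, and by the constant rank theorem no nonempty open subset of it is mapped into the strata of lower dimension. At a good parameter, the image of $\Theta'(z)$ is the tangent space of the stratum, because that stratum is open in $X$.

Choose good parameters $z_i$ with $\Theta(z_i)\to y_0$. After passing to a subsequence, all the $\Theta(z_i)$ lie in one stratum and the spaces $E_i=\operatorname{im}\Theta'(z_i)$ converge. Their limit contains $\Lambda$. Hence the orthogonal projection of $\xi\otimes I_d$ on $E_i$ tends to $\xi\otimes I_d$ for every $\xi$.

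Lift this projection by a linear right inverse of $\Theta'(z_i)$. We obtain vectors $x_j,w_j$ and linear maps $\alpha_j,\beta_j:\real^r\to\real^d$, all depending on $i$, such that
\[
\sum_{j=1}^{2k}s_j\otimes\big(\alpha_j(\xi)\otimes w_j+x_j\otimes\beta_j(\xi)\big)\longrightarrow\xi\otimes I_d\qquad\text{for all }\xi\in\real^r .
\]
Taking the inner product with $\xi\otimes y\otimes y$ gives
\[
\sum_{j=1}^{2k}\Big(\big[(s_j^\top\xi)(w_j^\top y)\big]\big[\alpha_j(\xi)^\top y\big]
+\big[(s_j^\top\xi)(x_j^\top y)\big]\big[\beta_j(\xi)^\top y\big]\Big)\longrightarrow\|\xi\|^2\|y\|^2 .
\]
The degrees are bounded, so the convergence is coefficientwise. Each bracket is a bilinear form in $(\xi,y)$, and there are $4k$ products of two brackets. Since $ab=(\frac{a+b}2)^2+(\sqrt{-1}\,\frac{a-b}2)^2$, we conclude that $\underline\sigma(r,d)\le8k$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AAGM} Y.~Akimoto, A.~Auger, T.~Glasmachers, and D.~Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. \emph{SIAM J. Optim.}, 32, 2022.

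\bibitem{AAH} A.~Atamna, A.~Auger, and N.~Hansen. On invariance and linear convergence of evolution strategies with augmented Lagrangian constraint handling. \emph{Theoret. Comput. Sci.}, 832, 2020.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CAH} A.~Chotard, A.~Auger, and N.~Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. \emph{Evol. Comput.}, 23, 2015.

\bibitem{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem{D} Y.~Diouane. A merit function approach for evolution strategies. arXiv:1804.11111, 2018.

\bibitem{DGV} Y.~Diouane, S.~Gratton, and L.~N. Vicente. Globally convergent evolution strategies for constrained optimization. \emph{Comput. Optim. Appl.}, 62, 2015.

\bibitem{Gis} A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

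\bibitem{Gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10:447--474, 1967.

\bibitem{GV} S.~Gratton and L.~N. Vicente. A merit function approach for direct search. \emph{SIAM J. Optim.}, 24, 2014.

\bibitem{Hru} P.~Hrube\v{s}. A subquadratic upper bound on sum-of-squares composition formulas. In \emph{Computational Complexity Conference}, 2024.

\bibitem{HWY} P.~Hrube\v{s}, A.~Wigderson, and A.~Yehudayoff. Non-commutative circuits and the sum-of-squares problem. \emph{J. Amer. Math. Soc.}, 24:871--898, 2011.

\bibitem{KNT} M.~O. Karabag, C.~Neary, and U.~Topcu. Smooth convex optimization using sub-zeroth-order oracles. In \emph{AAAI Conference on Artificial Intelligence}, 2021.

\bibitem{Ker} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

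\bibitem{Kie} A.~Kie{\l}basi\'nski. Iterative refinement for linear systems in variable-precision arithmetic. \emph{BIT}, 21:97--103, 1981.

\bibitem{LSV} Y.~T. Lee, A.~Sidford, and S.~S. Vempala. Efficient convex optimization with membership oracles. In \emph{Conference on Learning Theory}, 2018.

\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{Pro} V.~Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Math. Notes}, 59, 1996.

\bibitem{RV} L.~Rademacher and S.~Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. \emph{Adv. Math.}, 219, 2008.

\bibitem{TG} O.~Teytaud and S.~Gelly. General lower bounds for evolutionary algorithms. In \emph{Parallel Problem Solving from Nature IX}, 2006.

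\bibitem{Vem} S.~S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

\bibitem{ZL} C.~Zhang and T.~Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

\end{thebibliography}

\end{document}
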